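# Decentralized Bilevel Optimization with a Homogeneous Lower Level: The Optimal Trade-off between Time and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

When all agents sample the same lower-level distribution, the decentralized bilevel algorithm of Chen, Huang and Ma never transmits the lower-level variable. We determine what this costs, and how much lower-level communication removes the cost. Suppose that $n$ agents may exchange the equivalent of $R$ lower-level vectors during the whole run. In high dimension, the optimal parallel time for finding an $\epsilon$-stationary point is, up to logarithmic factors,

$$\frac1{n\epsilon^4}+\frac1{\epsilon^2}+\min\Big\{\frac1{\epsilon^3},\ \frac1{R\epsilon^4},\ \frac1{R^3\epsilon^7}\Big\}.$$

The lower bound covers all randomized algorithms and all message encodings. The last branch is attained by storing a Jacobian-Hessian-inverse matrix at each agent, and it disappears if agents only have matrix-vector products. The fastest possible algorithm therefore needs $\tilde\Theta(\epsilon^{-5/3})$ lower-level vectors with Jacobian matrices and $\tilde\Theta(\epsilon^{-2})$ without them.

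## 1 Introduction

Hyperparameter tuning and meta learning both optimize a quantity that depends on the solution of a training problem. When $n$ agents hold the validation data and draw their training data from one distribution, the task is

$$\min_{x\in\mathbb R^p}\ \Phi(x)=\frac1n\sum_{i=1}^n f_i(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^q}g(x,y).\tag{1}$$

Often $y$ is a model and $x$ is a list of hyperparameters. Then $q\gg p$, and the expensive messages are those that concern $y$.

Chen, Huang and Ma [1] give separate algorithms for heterogeneous and homogeneous lower levels. For heterogeneous data they compute the Jacobian-Hessian-inverse product (JHIP), a $q\times p$ matrix. For problem (1) they drop both the JHIP and all communication about $y$. With exact derivatives nothing is lost. With noisy derivatives, each agent must follow the moving point $y^*(x)$ using only its own samples, and the bound in [1] is $\tilde O(\epsilon^{-4})$ samples per agent, with no gain from $n$. This suggests the following question.

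> *How much must agents that share a lower-level problem tell each other about its solution in order to benefit from their number?*

We answer it up to logarithmic factors.

- **Without lower-level messages**, the optimal time is $\Theta(n^{-1}\epsilon^{-4}+\epsilon^{-3})$. Linear speedup is possible up to $n\asymp1/\epsilon$ and no further. A budget of $1/\epsilon$ lower-level vectors does not change this.
- **For more agents**, up to the useful limit $n=\epsilon^{-2}$, linear speedup takes $\tilde\Theta(\min\{n,n^{1/3}/\epsilon\})$ lower-level vectors over the whole run.
- **The JHIP matrix is useful in the homogeneous case.** It is never transmitted, yet it reduces communication polynomially. With matrix-vector products alone, the requirement above becomes $\tilde\Theta(n)$.

### 1.1 Related work

**Distributed bilevel optimization.** Linear speedup is known for decentralized [2, 3] and federated [4] methods. These allow heterogeneous lower levels and exchange lower-level quantities in every iteration. He et al. [5] compress such messages. Chen et al. [6] replace the matrices of [1] by matrix-vector products. Niu et al. [7] keep lower-level variables local in a personalized model, and the lower-level noise term in their rate does not decrease with $n$. We know of no earlier lower bound relating time to lower-level communication.

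**Tracking a moving solution.** Predicting the motion of $y^*$ from second derivatives appears in STABLE [8]. Normalized steps with periodic resets come from SPIDER [9], and reusing a derivative matrix follows the lazy Hessian method [10]. Our algorithm combines these ideas.

**Lower bounds.** We use the hidden chain method of Carmon et al. [11] and its probabilistic version [12], from which the terms $\epsilon^{-2}$ and $n^{-1}\epsilon^{-4}$ originate. Our endpoint $\epsilon^{-3}$ parallels the single-level complexity with stochastic Hessians [13]. The closest trade-off is due to Tyurin [14]. For single-level homogeneous problems, zero-respecting algorithms and random sparsification, he shows that a substantial speedup costs $\tilde\Omega(\epsilon^{-2})$ vectors. We allow arbitrary algorithms and messages, and find a different law for the lower-level variable. Our Lemma A.7 confines accurate queries to the neighborhood of a subspace. A statement of this kind is used for memory lower bounds in [15].

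## 2 Preliminaries

**Notation.** As in [1], $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix. We write

$$H=\nabla_y^2g,\qquad J=\nabla_{xy}g\in\mathbb R^{p\times q},\qquad Z=H^{-1}J^{\mathsf T},\qquad \bar\nabla f_i=\nabla_xf_i-Z^{\mathsf T}\nabla_yf_i .$$

Thus $Z$ is the JHIP. All problem constants are bounded by one number $\Lambda\ge2$. The symbols $O$ and $\lesssim$ hide factors depending only on $\Lambda$, and $\tilde O$ also hides powers of $\log(npq/\epsilon)$.

**Assumption 2.1.** The maps $f_i,\nabla f_i,\nabla g,\nabla^2g$ are $\Lambda$-Lipschitz, and $g(x,\cdot)$ is $\Lambda^{-1}$-strongly convex. Also $\Phi(0)-\inf\Phi\le\Lambda$ and $\|y^*(0)\|\le\Lambda$.

**Assumption 2.2.** A call by agent $i$ at $(x,y)$ uses a fresh independent seed to produce unbiased estimates of $\nabla f_i,\nabla g,\nabla^2g$, each with mean squared error at most $\Lambda^2$. The estimates for $g$ have the same law for all agents.

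The **matrix oracle** returns all three estimates. The **product oracle** returns the two gradients and the product of the Hessian estimate with one vector specified in the query.

**Assumption 2.3** (used only for upper bounds). The network has a spanning tree of maximum degree at most $\Lambda$. Rings and complete graphs are examples.

An algorithm runs for $K$ slots, and each agent makes at most one call per slot. We call $K$ the **time**. After each slot the agents may communicate, for any number of rounds. Everything an agent receives in this interval forms one binary string, and the interval costs the greatest length of these $n$ strings. The **traffic** is the sum of these costs.

An agent's query may be any measurable function of its own replies, its received strings and the algorithm's random coins. Shared coins are free. The algorithm **succeeds** on an instance if its output satisfies $\|\nabla\Phi(\hat x)\|\le\epsilon$ with probability at least $2/3$.

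For $R\ge0$, with $1/0=\infty$, define

$$\Psi(R)=\begin{cases}\min\{\epsilon^{-3},\ R^{-1}\epsilon^{-4}\}&\text{for the product oracle},\\[2pt] \min\{\epsilon^{-3},\ R^{-1}\epsilon^{-4},\ R^{-3}\epsilon^{-7}\}&\text{for the matrix oracle}.\end{cases}$$

## 3 Our Algorithms

Averaging hypergradients over agents reduces their variance. It does not reduce the bias caused by evaluating a nonlinear function at an inaccurate $y$. We therefore keep every agent's estimate within $O(\epsilon)$ of $y^*(x)$ while $x$ makes $\epsilon^{-2}$ steps of length $\epsilon$. Occasional resets restore this accuracy, and local prediction maintains it in between.

After decreasing $\epsilon$ by a constant factor, we may aim for accuracy $O(\epsilon)$ and assume that $1/\epsilon\ge4$ is an integer. Put

$$\varrho=1-\frac1{2\Lambda^2},\qquad M=\Big\lceil\frac{2\log\epsilon}{\log\varrho}\Big\rceil,\qquad \bar b=\Big\lceil\frac1{n\epsilon^2}\Big\rceil .$$

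### 3.1 Local Jacobian-Hessian-inverse oracle

Let $D\in\mathbb R^{q\times d}$ be one of $\nabla_yf_i$, $J^{\mathsf T}s$ for a given vector $s$, or $J^{\mathsf T}$. For a parameter $b$ and a large constant $C_0=C_0(\Lambda)$, use the batch sizes

$$b_t=\big\lceil C_0\log(2d)\,(1+b\varrho^{M-t})\big\rceil,\qquad t=1,\dots,M.\tag{2}$$

> **Algorithm 1: $\mathrm{Solve}(x,y,D,b)$.** Set $V_0=0$. For $t=1,\dots,M$, set
> $$V_t=V_{t-1}-\Lambda^{-1}(\hat H_tV_{t-1}-\hat D_t),$$
> where $\hat H_t$ and $\hat D_t$ are averages of $b_t$ fresh estimates at $(x,y)$. Return $V_M$.

This routine uses no communication. When $d=1$, the product oracle suffices.

### 3.2 Hypergradient estimate and reset

**Hypergradient.** At $(x,y)$, agent $i$ computes $v=\mathrm{Solve}(x,y,\nabla_yf_i,\bar b)$. Its estimate $h_i$ is the average of $\bar b$ fresh estimates of $\nabla_xf_i-Jv$.

**Averaging.** To average vectors of dimension $d'$, the agents round each coordinate to a multiple of $\epsilon/\sqrt{d'}$. They sum the results up the spanning tree and send the sum back down. All agents obtain the same vector, within $\epsilon$ of the true mean. We call this operation $\mathrm{Avg}$.

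**Reset.** At a point $x$, start from $y=0$ and take $M$ stochastic gradient steps on $g(x,\cdot)$. Use stepsize $1/\Lambda$ and the batches (2) with $d=1$. A *local* reset takes $b=\epsilon^{-2}$. A *joint* reset takes $b=\bar b$ and applies $\mathrm{Avg}$ to the agents' gradient estimates at each step.

### 3.3 Decentralized stochastic bilevel optimization with rare resets

> **Algorithm 2.** The inputs are an epoch length $E$, a reset type and a predictor type. Set $x_0=0$, $N=\epsilon^{-2}$ and $E'=E\lceil1/(E^2\epsilon)\rceil$. For $k=0,\dots,N-1$, each agent $i$ does the following.
>
> 1. If $E$ divides $k$, replace $y_{i,k}$ by the output of a reset at $x_k$.
> 2. Compute $h_{i,k}$ at $(x_k,y_{i,k})$, and obtain $h_k=\mathrm{Avg}(h_{1,k},\dots,h_{n,k})$.
> 3. Set $s_k=-\epsilon h_k/\|h_k\|$, or $s_k=0$ if $h_k=0$. Set $x_{k+1}=x_k+s_k$.
> 4. Apply the chosen predictor.
>    - *Fresh:* set $y_{i,k+1}=y_{i,k}-\mathrm{Solve}(x_k,y_{i,k},J^{\mathsf T}s_k,E)$.
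>    - *Stored:* if $E'$ divides $k$, set $Z_i=\mathrm{Solve}(x_k,y_{i,k},J^{\mathsf T},E^2)$. In every iteration, set $y_{i,k+1}=y_{i,k}-Z_is_k$.
>
> Return a uniformly random element of $x_0,\dots,x_{N-1}$.

If $R\le1/\epsilon$, take $E=1/\epsilon$ and local resets. Otherwise take $E=\lceil1/(R\epsilon^2)\rceil$ and joint resets. Use the stored predictor if the matrix oracle is available and $R\ge\epsilon^{-3/2}$. Use the fresh predictor in all other cases.

**Theorem 3.1.** *Under Assumptions 2.1–2.3, for either oracle and every $R\ge0$, Algorithm 2 succeeds with traffic $\tilde O(Rq+p\epsilon^{-2})$ in time*

$$K=O\Big(\frac1{n\epsilon^4}\Big)+\tilde O\Big(\frac1{\epsilon^2}+\Psi(R)\Big).$$

*If $R\le1/\epsilon$, it transmits only $p$-dimensional vectors, its traffic is independent of $q$, and $K=O(n^{-1}\epsilon^{-4}+\epsilon^{-3})$.*

The last statement corresponds to a squared gradient norm of $O((nK)^{-1/2}+K^{-2/3})$ with constant probability. The rate in [1] for the same setting is $\tilde O(K^{-1/2})$.

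## 4 Lower bounds

**Theorem 4.1.** *There are absolute constants $\Lambda_0,c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $R\ge0$ and $q\ge p\ge\epsilon^{-9}\log(2n)$. For either oracle, suppose that an algorithm has traffic at most $Rq$ and succeeds on every instance satisfying Assumptions 2.1–2.2 with $\Lambda=\Lambda_0$. Then its time satisfies*

$$K\ge c\Big(\frac1{n\epsilon^4}+\frac1{\epsilon^2}+\Psi(R)\Big).$$

*This holds even if $f_1=\dots=f_n$, and even if the received strings and the output are arbitrary functions of all coins and all agents' past replies.*

When also $q\ge p\epsilon^{-2}$ and $R\ge1$, the two theorems agree up to logarithmic factors in $K$ and $R$. The table gives the number of lower-level vectors that is necessary and sufficient for time $\tilde O(n^{-1}\epsilon^{-4})$, with logarithmic factors suppressed.

| Number of agents | Product oracle | Matrix oracle |
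|---|---|---|
| $n\le\epsilon^{-1}$ | $0$ | $0$ |
| $\epsilon^{-1}\ll n\le\epsilon^{-3/2}$ | $n$ | $n$ |
| $\epsilon^{-3/2}\le n\le\epsilon^{-2}$ | $n$ | $n^{1/3}/\epsilon$ |

The hard instance forces $x$ along a chain of hidden directions. The next direction is revealed only at queries where $y$ is very close to $y^*(x)$. The chain is divided into phases, and each phase switches on a new random Jacobian of size $\zeta$.

An agent needs about $\zeta^{-2}$ samples to learn this Jacobian alone. Until then, each move of length $\epsilon/\zeta$ in a new direction requires $\Omega(q)$ bits of help. Since the Hessian is Lipschitz, switching on the Jacobian takes distance $\zeta$. A phase can therefore hold about $\max\{1,\zeta^2/\epsilon\}$ such moves. The two cases of this maximum give the last two branches of $\Psi$.

## 5 Conclusion

For a homogeneous lower level, we have determined the trade-off between parallel time and lower-level communication. It has three regimes, and the last separates Jacobian matrices from matrix-vector products.

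The lower bound concerns parallel time rather than total work. It uses high dimension and the bounded-variance model of Assumption 2.2, with matrix noise measured in spectral norm. We have not optimized the dependence on condition numbers or treated heterogeneous lower levels.

## A Appendix: Complexity analysis

We use the following notation.

- $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.
- $Z^*(x)=Z(x,y^*(x))$.
- $e_{i,k}=y_{i,k}-y^*(x_k)$, evaluated after any reset in iteration $k$.
- $\mathrm{proj}_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$.

The first lemma is standard; compare [16, Lemma 2.2].

**Lemma A.1.** *The maps $Z$ and $\bar\nabla f_i$ are bounded and Lipschitz, with constants $O(1)$. The Jacobian of $y^*$ is $-Z^*$, and $\nabla\Phi(x)=\frac1n\sum_i\bar\nabla f_i(x,y^*(x))$. Hence $y^*$, $Z^*$ and $\nabla\Phi$ are $O(1)$-Lipschitz.*

*Proof.* We have $\|H^{-1}\|,\|J\|,\|\nabla f_i\|\le\Lambda$ and $H_1^{-1}-H_2^{-1}=H_1^{-1}(H_2-H_1)H_2^{-1}$. This gives the first claim. The rest follows by differentiating $\nabla_yg(x,y^*(x))=0$. ∎

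For independent mean-zero random matrices with $d$ columns,

$$\mathbb E\Big\|\sum_lX_l\Big\|^2\lesssim\log(2d)\sum_l\mathbb E\|X_l\|^2.\tag{3}$$

Indeed, for $s\ge2$ the Schatten $s$-norm has Rademacher type-2 constant at most $\sqrt{s-1}$ [17]. For $s=2+\log d$, this norm is within a factor $e$ of the spectral norm. Symmetrization gives (3).

**Lemma A.2.** *Suppose a single unbiased estimate of $D$ has $L^2$ norm at most $\nu$, and $1\le b\le\epsilon^{-2}$. Then Algorithm 1 makes $O((b+M)\log 2d)$ calls, and*

$$\|\mathbb EV_M-H^{-1}D\|\lesssim\epsilon\nu,\qquad\|V_M-H^{-1}D\|_{L^2}\lesssim\nu/\sqrt b.$$

*Proof.* The number of calls follows by summing (2). For $\Delta_t=V_t-H^{-1}D$,

$$\Delta_t=(I-H/\Lambda)\Delta_{t-1}-\Lambda^{-1}\big[(\hat H_t-H)V_{t-1}-(\hat D_t-D)\big].$$

The bracket has conditional mean zero, and $\|I-H/\Lambda\|\le1-\Lambda^{-2}$. Since $\|\Delta_0\|\le\Lambda\nu$ and $\varrho^M\le\epsilon^2$, the first bound follows.

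By (3), the bracket has $L^2$ norm $O\big(\sqrt{\log(2d)/b_t}\,(\|\Delta_{t-1}\|_{L^2}+\nu)\big)$. For $C_0$ large enough, this gives

$$\|\Delta_t\|_{L^2}\le\varrho\|\Delta_{t-1}\|_{L^2}+O\big(\nu b^{-1/2}\varrho^{-(M-t)/2}\big).$$

Unrolling the recursion proves the second bound. ∎

**Lemma A.3.** *If $\|x\|\le1/\epsilon$, either reset returns $y$ with $\|y-y^*(x)\|_{L^2}\lesssim\epsilon$. A local reset takes time $O(\epsilon^{-2})$, and a joint reset takes time $O(\bar b+M)$.*

*Proof.* An exact gradient step contracts the error by at least the factor $\varrho$. For both resets, the gradient error in step $t$, including rounding, has $L^2$ norm $O(\epsilon\varrho^{-(M-t)/2})$. The initial error is $O(1/\epsilon)$. Unroll as in Lemma A.2. ∎

### A.1 Proof of Theorem 3.1

All iterates satisfy $\|x_k\|\le N\epsilon=1/\epsilon$, and all our parameter choices satisfy $E\le1/\epsilon$.

**Lemma A.4.** *For all $i$ and $k<N$, we have $\|e_{i,k}\|_{L^2}\lesssim\epsilon$.*

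*Proof.* Let $k_1\le k$ be the most recent reset. Lemma A.3 gives the claim at $k_1$.

**Case 1: the fresh predictor.** By Lemma A.1,

$$y^*(x_{l+1})-y^*(x_l)=-Z^*(x_l)s_l+O(\epsilon^2).$$

Condition on the history including $s_l$, and apply Lemma A.2 with $\nu=O(\epsilon)$. Within the epoch, $e_{i,l+1}-e_{i,l}=a_l+\xi_l$, where

$$\|a_l\|\lesssim\epsilon\|e_{i,l}\|+\epsilon^2$$

and the $\xi_l$ are martingale differences with $\|\xi_l\|_{L^2}\lesssim\epsilon/\sqrt E$. Hence

$$\|e_{i,k}\|_{L^2}\lesssim\epsilon+E\epsilon^2+\epsilon\sum_{l=k_1}^{k-1}\|e_{i,l}\|_{L^2}.$$

Since $E\epsilon\le1$, the discrete Gronwall inequality gives the claim.

**Case 2: the stored predictor.** Here $E\le2\epsilon^{-1/2}$, so $1/E\le E'\epsilon\le5/E$. Let $k_0\le k_1$ be the most recent multiple of $E'$. A reset also occurred at $k_0$, so Lemmas A.1–A.3 give

$$\|Z_i-Z^*(x_{k_0})\|_{L^2}\lesssim1/E+\epsilon\lesssim1/E.$$

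The path from $x_{k_1}$ to $x_k$ has length at most $E\epsilon$ and stays within $E'\epsilon$ of $x_{k_0}$. Integrating $Z^*-Z_i$ along it gives

$$\|e_{i,k}-e_{i,k_1}\|\le E\epsilon\big(\|Z_i-Z^*(x_{k_0})\|+O(E'\epsilon)\big).$$

The right side has $L^2$ norm $O(\epsilon)$. ∎

**Accuracy.** Given the history before step 2, the $h_{i,k}$ are independent. By Lemma A.2, each estimates $\bar\nabla f_i(x_k,y_{i,k})$ with bias $O(\epsilon)$ and variance $O(1/\bar b)$. Lemma A.4 then gives $\|h_k-\nabla\Phi(x_k)\|_{L^2}\lesssim\epsilon$. By smoothness,

$$\Phi(x_{k+1})\le\Phi(x_k)-\epsilon\|\nabla\Phi(x_k)\|+2\epsilon\|h_k-\nabla\Phi(x_k)\|+O(\epsilon^2).$$

Summing over $k$ gives $\mathbb E\|\nabla\Phi(\hat x)\|\lesssim\epsilon$. Markov's inequality gives accuracy $O(\epsilon)$ with probability $0.9$.

**Traffic.** There are at most $nN(M+1)$ inputs to $\mathrm{Avg}$, each with $L^2$ norm $O(1/\epsilon)$. Abort if one of them exceeds $Cn\epsilon^{-3}$ in norm. For large $C$, Chebyshev's inequality bounds the probability of aborting by $0.1$. Otherwise every transmitted coordinate takes $O(\log(nd'/\epsilon))$ bits. There are $N$ averages in dimension $p$. With joint resets there are also at most $(R+1)M$ averages in dimension $q$.

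**Time.** Hypergradients and joint resets take $O(N(\bar b+M))=O(n^{-1}\epsilon^{-4}+M\epsilon^{-2})$. Local resets, when used, take $O(\epsilon^{-3})$ in total. The fresh predictor takes $O(N(E+M))$. The stored predictor takes $\tilde O(\lceil N/E'\rceil E^2)=\tilde O(E^3/\epsilon)$. Substituting the chosen $E$ proves the theorem. ∎

### A.2 Proof of Theorem 4.1

In this section all constants are absolute and $\epsilon$ is sufficiently small. We may assume that $1\le K\le\epsilon^{-4}$, that every agent queries in every slot, and that the algorithm enforces its budgets whatever replies it receives.

#### A.2.1 The hard instance

We choose a large constant $C_1$ and then a small constant $c_0\le1/40$, as specified in Lemma A.5. For $\ell\in[\epsilon/c_0,1]$, set

$$\zeta=\epsilon/\ell,\qquad L=\lceil\zeta/\ell\rceil,\qquad\lambda=L\ell,\qquad S=\lfloor1/(\epsilon\lambda)\rfloor,\qquad T=S(L+1),$$

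$$\tau=\lfloor\zeta^{-2}\rfloor,\qquad P=\lceil\epsilon^{-6}\log 2n\rceil,\qquad r=4C_1\lambda,\qquad a=e^{-16}\epsilon.$$

These parameters satisfy

$$\max\{\zeta,\ell\}\le\lambda\le\min\{1,\,2\max\{\zeta,\ell\}\},\qquad T,\tau\le\epsilon^{-2},\qquad TP+4K+4\tau\le p\le q.$$

There are $T$ *links*, arranged in $S$ consecutive *phases*. Phase $s$ has one long link $j_s$ of length $\lambda$, followed by $L$ short links of length $\ell$. Write $\ell_j$ for the length of link $j$. Each link has its own block of $P$ coordinates of $x$. Its direction $u_j$ is supported on this block and has independent uniform entries $\pm P^{-1/2}$.

Each long link forms a *group*, and the short links of phase $s$ form a group $G_s$. Write $|G|$ for the number of links in $G$, so that $|G|\ell_j=\lambda$ for $j\in G$. Write $x_G$ for the part of $x$ in the blocks of $G$, padded with zeros when needed.

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\Pi_r(v)=\chi(\|v\|^2/r^2)v$. Fix a smooth $\beta\ge0$ supported in $[-15,15]$, with $\beta'=1$ on $[-2,2]$ and $\beta'\ge-1/2$ everywhere. Let

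$$\tilde x=\sum_G\Pi_r(x_G),\qquad z_j=\langle u_j,\tilde x\rangle,$$

and define

$$\phi_j(t)=\int_0^t\big(1-\chi(|t'|/\epsilon)\big)\chi(t'/\ell_j)\,dt',\qquad\psi=C_1\epsilon\sum_G\sqrt{|G|}\sqrt{r^2+\|x_G\|^2},$$

$$\alpha_j=\chi\Big(1+\sum_{l<j}\chi(2z_l/\ell_l)^2\Big),\qquad\Gamma=\sum_j\alpha_j\,\beta(z_j/\epsilon),$$

$$\gamma_s=\chi\Big(1+\sum_{s'\le s}\chi(4z_{j_{s'}}/\lambda)^2\Big)\,\chi(10z_{j_{s+1}}/\lambda),\qquad w(x)=\zeta\sum_s\gamma_s\,\tilde x_{G_s}.$$

The last factor in $\gamma_s$ is omitted for $s=S$.

Let $A\in\mathbb R^{q\times p}$ have independent $N(0,1/q)$ entries. The instance is

$$g(x,y)=\tfrac12\|y\|^2-\langle\Pi_\lambda(y),Aw(x)\rangle,\qquad f_i=f^{\rm free}+f^{\rm lock},$$

$$f^{\rm free}=5\Big(\psi-\epsilon\sum_j\phi_j(z_j)\Big),\qquad f^{\rm lock}=-5\epsilon^2\,\Gamma\,\chi\big(\|y-Aw(x)\|^2/a^2\big).$$

**Lower-level oracle.** In slot $t$, agent $i$ receives the derivatives of $g$ with $A$ replaced by $A_{i,t}=A+\zeta^{-1}\Xi_{i,t}$. The $\Xi_{i,t}$ are independent copies of $A$.

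**Upper-level oracle.** The vector $v=\nabla f^{\rm lock}(x,y)$ carries information about $A$, so we reveal it through only $B=\lceil\epsilon^2q\rceil$ bits. The seed consists of independent $\theta_l\sim N(0,I_{p+q})$ and $U_l\sim\mathrm{Unif}[-1,1]$, for $l\le B$. With $\operatorname{sign}0=1$ and a large constant $C_2$, the reply is

$$\nabla f^{\rm free}+\sqrt{\frac\pi2}\,\frac{C_2\epsilon}B\sum_{l=1}^B\varsigma_l\theta_l,\qquad\varsigma_l=\operatorname{sign}\langle\theta_l,v\rangle\cdot\operatorname{sign}\Big(\frac{\|v\|}{C_2\epsilon}-U_l\Big).\tag{4}$$

We call the $\varsigma_l$ the *sign bits*.

We will use the Gaussian norm bound $\Pr(\|A\|>2+t)\le e^{-qt^2/2}$, valid for $p\le q$ [18].

**Lemma A.5.** *If $\|A\|\le3$, the instance satisfies Assumptions 2.1–2.2 with an absolute constant $\Lambda_0$. Moreover, $\|\nabla\Phi(x)\|>\epsilon$ whenever $z_T(x)<\ell_T$.*

*Proof.* **Derivative bounds.** The map $\Pi_r$ has $k$-th derivative $O(r^{1-k})$ for $0\le k\le3$. The groups are disjoint and the $u_j$ are orthonormal. So the same bound holds for $x\mapsto z$ when $1\le k\le3$.

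Consider a function $\chi(1+\Sigma)$, where $\Sigma=\sum_l\chi(z_l/h_l)^2$ and all $h_l\ge h$. Its derivatives vanish unless $\Sigma\le1$. We have $\|\nabla\Sigma\|\lesssim\sqrt\Sigma/h$. For $k=2,3$, the $k$-th derivative of $\Sigma$ is diagonal with entries $O(h^{-k})$. Thus $\chi(1+\Sigma)$ has $k$-th derivative $O(h^{-k})$ for $k\le3$, regardless of the number of terms.

The summands of $\Gamma$ have disjoint supports: summand $j$ requires $z_j\le15\epsilon$, whereas later summands require $z_j\ge\ell_j/2\ge20\epsilon$. The $\gamma_s$ also have disjoint supports: $\gamma_s$ requires $z_{j_{s+1}}\le\lambda/5$, whereas later ones require $z_{j_{s+1}}\ge\lambda/4$. As functions of $x$, therefore,

$$\|D^k\Gamma\|\lesssim\epsilon^{-k}\quad(0\le k\le2),\qquad\|D^kw\|\lesssim\zeta\lambda^{1-k}\quad(0\le k\le3).\tag{5}$$

**The lower level.** For any matrix $A'$, the $k$-th derivative of $\langle\Pi_\lambda(y),A'w(x)\rangle$ is $O(\|A'\|\zeta\lambda^{2-k})$ for $k\le3$.

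Take $A'=A$. Since $\zeta\le\min\{c_0,\lambda\}$, a small $c_0$ makes $g$ strongly convex in $y$ with modulus $1/2$, and its second and third derivatives are $O(1)$. It also ensures $\|w\|\le1$ and $\|Aw\|<\lambda$. Hence $y^*(x)=Aw(x)$ and $y^*(0)=0$.

Take $A'=\zeta^{-1}\Xi_{i,t}$. This bounds the gradient and Hessian noise by $O(\|\Xi_{i,t}\|)$, which has bounded second moment. The estimates are unbiased by linearity.

**The upper level.** On group $G$, the gradient of $f^{\rm free}$ is $O(\epsilon\sqrt{|G|})$. Its full gradient is therefore $O(\epsilon\sqrt T)=O(1)$. Its Hessian is block diagonal, with blocks of norm $O(1+\epsilon\sqrt{|G|}/r)=O(1)$.

By (5), $f^{\rm lock}$ has Hessian $O(1)$ and gradient of norm at most $C_2\epsilon$, for suitable $C_2$. Thus (4) is unbiased, with variance $O(\epsilon^2(p+q)/B)=O(1)$.

Substituting $y^*=Aw$ gives

$$\Phi=5(\psi-F),\qquad F=\epsilon\sum_j\phi_j(z_j)+\epsilon^2\Gamma.$$

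The initial gap is $O(1)$, because $\psi\ge\psi(0)$, $\phi_j\le2\ell_j$ and $\sum_j\ell_j\le2/\epsilon$.

**Large gradients.** We have $|\partial F/\partial z_j|\lesssim\epsilon$. Hence $\|\nabla_{x_G}F\|\le C\epsilon\sqrt{|G|}$ with $C$ independent of $C_1$, because the bound on $D\Pi_r$ does not depend on $r$. If $\|x_G\|\ge r$ for some $G$, then $\|\nabla_{x_G}\psi\|\ge C_1\epsilon\sqrt{|G|/2}$. Taking $C_1=2(C+1)$ settles this case.

Otherwise $z_j=\langle u_j,x\rangle$ near $x$, for every $j$. Take the first $j$ with $z_j<\ell_j$. Then $\alpha_j=1$, and all later $\alpha_l$ are nondecreasing in $z_j$. Hence

$$\partial F/\partial z_j\ge\epsilon\big(\phi_j'(z_j)+\beta'(z_j/\epsilon)\big)\ge\epsilon/2.$$

Also $\langle u_j,\nabla\psi\rangle\le C_1\epsilon\sqrt{|G|}\,\ell_j/r\le\epsilon/4$, where $G$ contains $j$. So $\langle u_j,\nabla\Phi\rangle\le-5\epsilon/4$. ∎

#### A.2.2 Links are discovered in order

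Let $\mathcal O_j$ and $w^{(j)}$ be the oracle and the map $w$ obtained by setting $u_{j+1},\dots,u_T$ to zero. Thus $\mathcal O_T$ is the true oracle. A query $(x,y)$ *opens link $j+1$* if

$$z_l(x)\ge\ell_l/2\quad\text{for all }l\le j,\qquad\|y-Aw^{(j)}(x)\|\le2a.\tag{6}$$

Define an *ideal run* of the algorithm, with the same coins and seeds as the true run. It maintains a level $j$, initially $0$. If $j<T$ and some query in the current slot opens link $j+1$, the level increases by one. All queries in the slot are then answered by the oracle of the resulting level.

Let $t_j$ be the slot in which the level becomes $j$, with $t_j=\infty$ if this never happens. The value of $t_j$, and the run through the queries of slot $t_j$, do not depend on $u_j,\dots,u_T$.

**Lemma A.6.** *If the algorithm succeeds on every admissible instance, the ideal run reaches level $T$ with probability at least $0.6$.*

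*Proof.* Call a query issued at level $j$ *regular* if $|z_l|<\epsilon$ for all $l>j$. Treat the output as one more query. Hoeffding's inequality and $\|\tilde x_G\|\le\sqrt2r$ show that all queries are regular, except with probability at most

$$2(nK+1)T\exp\big(-P\epsilon^2/(4r^2)\big)\le0.01.$$

Near a regular query, $w$ and $f^{\rm free}$ agree with their level-$j$ truncations, and $\alpha_l=0$ for $l\ge j+2$. The only remaining dependence on later directions is through summand $j+1$ of $f^{\rm lock}$. Hence $\mathcal O_T=\mathcal O_{j+1}$ at this query. If (6) fails, that summand vanishes nearby, and $\mathcal O_T=\mathcal O_j$ as well.

So the two runs coincide when all queries are regular. If in addition $\|A\|\le3$ and the final level is below $T$, the output fails by Lemma A.5. Since $\Pr(\|A\|>3)\le0.01$, the claim follows. ∎

#### A.2.3 Case 1: the terms $\epsilon^{-2}$ and $n^{-1}\epsilon^{-4}$

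Here we follow [12]. Take $\ell=\epsilon/c_0$, so that $T\gtrsim\epsilon^{-2}$, and set $A=0$. Replace (4) by

$$\nabla f^{\rm free}+\epsilon^{-2}\xi\,\nabla f^{\rm lock},\qquad\xi\sim\mathrm{Bernoulli}(\epsilon^2).$$

This estimate is unbiased and has variance $O(1)$. Add the requirement $\xi=1$ to the definition of opening a link. The proof of Lemma A.6 still applies.

The level rises at most once per slot, and its expected final value is at most $nK\epsilon^2$. Thus $K\ge T$ and $nK\epsilon^2\ge0.6\,T$, which gives both terms.

#### A.2.4 Case 2: the term $\Psi(R)$

Return to the Gaussian matrix $A$ and the oracle (4). Take

$$\ell=\min\{1,\ 1/(4R\epsilon)\}.$$

If $\ell<\epsilon/c_0$, then $\Psi(R)\lesssim\epsilon^{-2}$ and Case 1 suffices. So we may assume $\ell\ge\epsilon/c_0$, which gives $R\le\epsilon^{-2}$. We may also assume $K\le\epsilon^{-3}$.

For a short link $j<T$ in phase $s$, put

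$$t_*=\begin{cases}t_{j_s}&\text{for the matrix oracle},\\ t_j&\text{for the product oracle}.\end{cases}$$

Call $j$ *cheap* if $t_{j+1}\le\min\{K,t_*+\tau\}$ and the traffic between slots $t_j$ and $t_{j+1}$ is at most $q$.

**Lemma A.7.** *With probability at least $0.98$, the ideal run has no cheap link.*

*Proof.* **Step 1: records.** Fix an agent $i$ and a short link $j<T$ in phase $s$.

- A *past record* $\sigma$ specifies values of $u_1,\dots,u_{j-1}$ and $t_1<\dots<t_j\le K$, together with the strings and sign bits received by agent $i$ before slot $t_j$.
- A *recent record* $\sigma'$ specifies values of $u_j$ and $t_{j+1}$, together with the strings and sign bits received from slot $t_j$ until just before slot $t_{j+1}$.

We allow all past records within the traffic budget, and all recent records within the limits that define cheapness.

There are fewer than $3^{k+h+1}$ lists of at most $k$ binary strings with total length at most $h$. The directions and times have at most $2^{TP+K}\le2^q$ values. So the numbers of past and recent records are at most, respectively,

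$$2^q\,3^{2K+Rq+KB+1}\le e^{3(R+K)q},\qquad 2^q\,3^{2\tau+q+\tau B+1}\le2^q3^{3q}\le e^{4q}.\tag{7}$$

Any pair $(\sigma,\sigma')$ defines a replay of agent $i$ alone. The recorded times determine the level in each slot. Lower-level replies are computed from $A_{i,t}$ and the recorded directions. Upper-level replies are computed from the seeds, the recorded directions and the recorded sign bits. Messages are read from the records.

The replay produces a query $(x,y)$ in slot $t_{j+1}$. Put $y_{\sigma'}=y$, and let $w_{\sigma'}$ be the $G_s$-part of $w^{(j)}(x)$, computed with the recorded directions. For fixed records, these vectors do not depend on the true directions.

Write $A^s$ and $A^s_{i,t}$ for the columns belonging to $G_s$. Call $\sigma'$ *accurate* if

$$\|y_{\sigma'}-A^sw_{\sigma'}\|\le2a.$$

**Step 2: what the replays know about $A^s$.** Fix $\sigma$, which fixes $t_*$. Let $\mathcal B$ be the $\sigma$-algebra generated by:

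- the coins and the upper-level seeds;
- the columns outside $G_s$ of all matrices $A_{i,t}$ of agent $i$;
- the $\tau$ matrices $A^s_{i,t}$ with $t_*\le t<t_*+\tau$.

Given these, the entries of $A^s$ are independent Gaussians with common variance

$$\frac1{q(1+\tau\zeta^2)}\ge\frac1{2q}.$$

For the matrix oracle, $\gamma_s\equiv0$ at every level used before slot $t_*$. Hence all pairs $(w_{\sigma'},y_{\sigma'})$ are $\mathcal B$-measurable. In this case set $X=Y=\{0\}$.

For the product oracle, consider a slot $t<t_*$ with query direction $(v_x,v_y)$. The reply uses $A^s_{i,t}$ only through four products. On the right, the matrix multiplies the $G_s$-parts of $w$ and $Dw\,v_x$, with $w$ truncated at the current level. On the left, it multiplies $\Pi_\lambda(y)$ and $D\Pi_\lambda(y)v_y$.

This part of the replay does not involve $\sigma'$. Add all these products to $\mathcal B$, so that all pairs $(w_{\sigma'},y_{\sigma'})$ are again measurable. Let $X$ and $Y$ be the spans of the right and left vectors. Each has dimension at most $2K$. Every measurement is chosen from earlier observations and has fresh additive noise. Thus the likelihood of the observed sequence depends on $A^s$ only through $A^s\mathrm{proj}_X$ and $\mathrm{proj}_YA^s$.

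For both oracles we obtain the same conclusion. Given $\mathcal B$, the block $\mathrm{proj}_{Y^\perp}A^s\mathrm{proj}_{X^\perp}$ is independent of the other three blocks. In orthonormal bases, it has independent Gaussian entries of common variance at least $1/(2q)$.

**Step 3: accurate queries lie near a small subspace.** Let $m=\lceil2(R+K)\rceil$. Call a sequence $\sigma_1',\dots,\sigma_m'$ *separated* if each $w_{\sigma_l'}$ has distance at least $\epsilon/4$ from

$$X_l=X+\operatorname{span}\{w_{\sigma_1'},\dots,w_{\sigma_{l-1}'}\}.$$

Being separated is a $\mathcal B$-measurable event. On this event, condition on $\mathcal B$ and on the restriction of $A^s$ to $X_l$. This determines whether the first $l-1$ records are accurate.

Under this conditioning, $\mathrm{proj}_{Y^\perp}A^sw_{\sigma_l'}$ is a Gaussian vector in dimension $q'\ge q/2$, with covariance $\upsilon I$ for some $\upsilon\ge\epsilon^2/(32q)$. Multiplying its maximum density by the volume of a ball shows that it lies in any given ball of radius $2a$ with probability at most

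$$\Big(\frac{4ea^2}{q'\upsilon}\Big)^{q'/2}\le(256\,e^{-31})^{q/4}\le e^{-6q}.$$

Therefore a fixed sequence is both separated and entirely accurate with probability at most $e^{-6qm}$. By (7), the probability that such a sequence exists for some $i,j,\sigma$ is at most

$$nT\,e^{3(R+K)q}\,e^{4qm}\,e^{-6qm}\le nTe^{-q}\le0.01.\tag{8}$$

For each $(i,j,\sigma)$, build a subspace $\mathcal V_{i,j,\sigma}$ as follows. Start from $X$ and scan the recent records in a fixed order. Add $w_{\sigma'}$ whenever $\sigma'$ is accurate and $w_{\sigma'}$ has distance at least $\epsilon/4$ from the current subspace. Stop if $m$ additions are made.

This subspace has dimension at most $2K+m\le2m$ and does not depend on the true directions. Outside the event in (8), every accurate $w_{\sigma'}$ lies within $\epsilon/4$ of it.

**Step 4: the new direction avoids the subspace.** On the event $t_j\le K$, let $\mathcal V$ be the subspace indexed by agent $i$'s actual past record. Neither this event nor this record depends on $u_j$, so $\mathcal V$ is independent of $u_j$. Apply Hoeffding's inequality to an orthonormal basis of $\mathcal V$. Then $\|\mathrm{proj}_{\mathcal V}u_j\|<\epsilon/4$ for all such $i,j$, except with probability at most

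$$4nTm\exp\big(-P\epsilon^2/(64m)\big)\le0.01.\tag{9}$$

Here we used $m\le5\epsilon^{-3}$.

Suppose that neither exceptional event occurs and that $j$ is cheap. Choose an agent that opens link $j+1$. Its actual records are among those allowed, and their replay produces its actual query.

By (6), $\gamma_s=1$ at this query in the level-$j$ truncation. Thus $w^{(j)}(x)=w_{\sigma'}=\zeta\tilde x_{G_s}$, the recent record is accurate, and

$$\langle u_j,w_{\sigma'}\rangle=\zeta z_j\ge\zeta\ell/2=\epsilon/2.$$

On the other hand, $w_{\sigma'}$ is within $\epsilon/4$ of $\mathcal V$ and has norm at most $1$. Therefore

$$\langle u_j,w_{\sigma'}\rangle\le\epsilon/4+\|\mathrm{proj}_{\mathcal V}u_j\|<\epsilon/2.$$

This is a contradiction. ∎

By Lemmas A.6 and A.7, some ideal run reaches level $T$ with no cheap link. We count its time and traffic, using

$$S-1\ge\frac1{2\epsilon\lambda},\qquad R\le\frac1{4\epsilon\ell},\qquad\tau\ge\frac{\ell^2}{2\epsilon^2}.$$

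**Product oracle.** Each short link $j<T$ uses more than $\tau$ slots or more than $q$ bits between $t_j$ and $t_{j+1}$. These intervals are disjoint, so $SL-1\le K/\tau+R$. Since $SL-1\ge1/(2\epsilon\ell)$,

$$K\ge\frac\tau{4\epsilon\ell}\ge\frac\ell{8\epsilon^3}\gtrsim\min\Big\{\frac1{\epsilon^3},\frac1{R\epsilon^4}\Big\}.$$

**Matrix oracle.** Consider a phase $s<S$. Either $t_{j_{s+1}}-t_{j_s}>\tau$, or each of its $L$ short links uses more than $q$ bits. Hence $S-1\le K/\tau+R/L$. Since $R/L\le1/(4\epsilon\lambda)$ and $\lambda\le2\max\{\ell,\epsilon/\ell\}$,

$$K\ge\frac\tau{4\epsilon\lambda}\ge\frac1{16}\min\Big\{\frac\ell{\epsilon^3},\frac{\ell^3}{\epsilon^4}\Big\}\gtrsim\min\Big\{\frac1{\epsilon^3},\frac1{R\epsilon^4},\frac1{R^3\epsilon^7}\Big\}.$$

Together with Case 1, this proves Theorem 4.1. ∎
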